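\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\numberwithin{equation}{section}

\newtheorem{problem}{Problem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\st}{\underset{\mathrm{st}}{\preceq}}

\title{Sharp Success Probability Bounds for Ordinal Optimisation\\ Under the Gaussian Copula Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the probability that the best $m$ of $n$ noisily observed candidates include an acceptable one, under a Gaussian copula model. The analytic lower bound of Chin, Rowe, Shames, Manzie and Ne\v{s}i\'c does not depend on $m$, and requires $n$ to be sufficiently large. We prove a lower bound for all sample and selection sizes, together with a matching upper bound. Uniformly in all parameters, the bounds determine the success probability within a factor of $1+1/m$, and the failure probability within a factor of $3$. The latter factor tends to one as $m$ and $n-m$ grow. Lastly, we give a formula for a sample size which guarantees any prescribed success probability, and which is within a factor of $1+1/m$ of the smallest possible, up to rounding.
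\end{abstract}

\section{Introduction}

Ordinal optimisation (OO) \cite{Ho1992,Ho2007} treats a difficult search problem by sampling $n$ candidates, ranking them with a cheap but noisy evaluation, and retaining the best $m$. The procedure succeeds if some retained candidate lies in the best fraction $\alpha$ of the population. To use it with confidence, one needs to know how the chance of success depends on both $n$ and $m$.

Chin, Rowe, Shames, Manzie and Ne\v{s}i\'c \cite{Chin2019} studied this question when the observed and true values have a Gaussian copula. Their main theorem bounds the success probability from below, by constructing a Gaussian variable which stochastically dominates the best observation. The same bound appears in their work on the noisy secretary problem \cite{Chin2021a} and on controller tuning \cite{Chin2021b}, and we know of no later improvement. It gives no credit for retaining more than one candidate, and it comes with no estimate of its own conservatism. Better bounds for $m>1$ were left open in \cite{Chin2019}, where a multivariate dominance argument was suggested as a way to obtain them.

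In statistics, the true values of the retained candidates are called concomitants of order statistics. Nagaraja and David \cite{Nagaraja1994} gave an integral formula and limit laws for their extreme value; see also \cite{Joshi1995,Khorrami2023}. These limit laws move the threshold with $n$, so they do not control a small failure probability at fixed $\alpha$. For $m=1$, the failure probability is an equicorrelated Gaussian orthant probability, whose polynomial rate of decay is known \cite{Pinasco2020}, \cite[Lemma 7.3]{Palaisti2026}. Polynomial rates for a single selection also arise in best-of-$n$ sampling, under a different score model \cite{Yano2026}.

Our contribution is a finite-sample lower bound which is provably close to the truth for every $n$, $m$, $\alpha$ and positive correlation. Section \ref{sec:prelim} states the problem and the earlier bound. Section \ref{sec:threshold} establishes shape properties of the model and introduces a failure rate per selection. Section \ref{sec:main} contains the main theorem. There we also show that the suggested multivariate dominance is impossible when $m>(n+1)/2$, and that for large $n$ our bound exceeds even the uncertified approximation formula of \cite{Chin2019}. In Section \ref{sec:cases}, we invert the bounds to find nearly minimal sample sizes.

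\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

We write $\phi$ and $\Phi$ for the standard Gaussian density and distribution function, and $Q=1-\Phi$. The $i$th smallest of $Z_1,\dots,Z_n$ is $Z_{i:n}$, and $\st$ is the usual stochastic order. Logarithms are natural, and the argument $z$ of a function is often omitted. The Gaussian hazard rate and mean excess are $h=\phi/Q$ and $\varepsilon(z)=h(z)-z$. Sampford \cite{Sampford1953} proved that, on all of $\R$,
\begin{equation}
0<h'=h\varepsilon<1,\qquad h''=h\,(\varepsilon^2+h'-1)>0 .
\label{eq:sampford}
\end{equation}

\subsection{Formulation of Ordinal Optimisation}

Let $(Z_i,X_i)$, $1\le i\le n$, be independent copies of a continuous pair $(Z,X)$ having a Gaussian copula with correlation $\rho$. Here $Z$ is observed, $X$ is the true value, and smaller is better. Only ranks and percentiles matter, so we take both marginals to be standard Gaussian. Let $X_{\langle i\rangle}$ be the value paired with $Z_{i:n}$, and put $x_\alpha^*=\Phi^{-1}(\alpha)$. The success and failure probabilities are
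\begin{equation}
p=p^{\mathrm G}_{\mathrm{success}}(n,m,\alpha,\rho):=\Pr\Big(\min_{i\le m}X_{\langle i\rangle}\le x_\alpha^*\Big),\qquad q:=1-p .
\end{equation}
If $m=n$, $\rho=1$ or $\alpha=1$, then $p=1-(1-\alpha)^n$ exactly. Unless stated otherwise, we therefore assume $1\le m<n$ and $\alpha,\rho\in(0,1)$.

\subsection{Problem Statement}

Define
\begin{equation}
\Pi(\mu,\sigma):=\Phi\left(\frac{x_\alpha^*-\rho\mu}{\sqrt{1-\rho^2+\rho^2\sigma^2}}\right).
\end{equation}
For each $\theta\in(0,\pi/2)$, Chin et al.\ \cite{Chin2019} construct $\mu_n(\theta)$ and $\sigma_n(\theta)$ such that $Z_{1:n}\st\mathcal N(\mu_n(\theta),\sigma_n(\theta)^2)$ once $n$ reaches some $n^*(\theta)$. Their Theorem 4.2 concludes that
\begin{equation}
p\ \ge\ p^{\mathrm G}_{\mathrm{success}}(n,1,\alpha,\rho)\ \ge\ \sup_{\theta:\,n\ge n^*(\theta)}\Pi\big(\mu_n(\theta),\sigma_n(\theta)\big).
\label{eq:old}
\end{equation}
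This ignores $m$, while their distribution-free bound $p\ge1-(1-\alpha)^m$ ignores $n$.

\begin{problem}[Uniformly accurate lower bound]
\label{prob:main}
Find an explicit $\underline p\le p$ such that $p/\underline p$ and $(1-\underline p)/(1-p)$ are both bounded by absolute constants, for all $n$, $m$, $\alpha$ and $\rho$.
\end{problem}

The first ratio is the relevant one when success is rare, and the second when a high probability guarantee is wanted.

\section{Ordinal Optimisation via Thresholds}
\label{sec:threshold}

\subsection{Exact Failure Probability}

Put $\kappa:=\rho^2/(1-\rho^2)$, and define
\begin{gather}
g(z):=\Pr(X>x_\alpha^*\mid Z=z)=Q\left(\frac{x_\alpha^*-\rho z}{\sqrt{1-\rho^2}}\right),\\
G(z):=\int_{-\infty}^z g(t)\phi(t)\,dt=\Pr(X>x_\alpha^*,\,Z\le z),\qquad H(z):=\frac{G(z)}{\Phi(z)} .
\end{gather}
The function $g$ increases strictly from $0$ to $1$, so $H<g$. The following representation is known \cite{Nagaraja1994}.

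\begin{proposition}[Exact failure probability]
We have
\begin{equation}
q=\E\prod_{i=1}^m g(Z_{i:n})=\E\big[H(Z_{m+1:n})^m\big]=(n-m)\binom nm\int_\R G^mQ^{n-m}h\,dz .
\label{eq:exact}
\end{equation}
\end{proposition}
\begin{proof}
The first equality follows by conditioning on all the $Z_i$. Given $Z_{m+1:n}=z$, the selected pairs, taken in random order, are independent copies of $(Z,X)$ conditioned on $Z\le z$. This gives the second. The third uses the density $(n-m)\binom nm\Phi^mQ^{n-m-1}\phi$ of $Z_{m+1:n}$.
\end{proof}

\subsection{Shape Properties}

We estimate \eqref{eq:exact} using the functions
\begin{equation}
\xi:=\log\frac GQ,\qquad y:=\log\frac{G}{gQ},\qquad J:=\frac{\xi'}{y'} .
\end{equation}

\begin{lemma}[Shape properties]
\label{lem:shape}
For all $\alpha,\rho\in(0,1)$:
\begin{enumerate}[label=(\alph*)]
\item $\log H$ is non-decreasing and concave;
\item $\xi'>y'>0$, and both $\xi$ and $y$ map $\R$ onto $\R$;
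\item $-2y'\le(\log J)'\le y'$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:shape}.
\end{proof}

The constants in (c) do not involve $\alpha$ or $\rho$. This is what will make our estimates uniform.

\subsection{Failure Rate per Selection}

\begin{definition}[Failure rate per selection]
For real $r>1$, let
\begin{equation}
\ell(r):=\sup_{z\in\R}\ g(z)\left(Q(z)+\frac{G(z)}{g(z)}\right)^{r}.
\label{eq:ell}
\end{equation}
\end{definition}

Here $r$ stands for the number of sampled candidates per selected candidate. Note that $0<Q+G/g<1$, because $G<g\Phi$.

\begin{lemma}[Optimal threshold]
\label{lem:tau}
The supremum in \eqref{eq:ell} is attained at the unique root $\tau_r$ of $gQ=(r-1)G$. Moreover,
\begin{equation}
\ell(r)=\frac{r^r}{(r-1)^{r-1}}\,G(\tau_r)Q(\tau_r)^{r-1},\qquad
J(\tau_r)=\left(1-\frac{g'(\tau_r)}{r\,g(\tau_r)h(\tau_r)}\right)^{-1}.
\label{eq:ell2}
\end{equation}
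\end{lemma}
\begin{proof}
Let $M=G+gQ$, so that $M'=g'Q$. The function being maximised is $g^{1-r}M^r$, with logarithmic derivative $g'\,[gQ-(r-1)G]/(gM)$. This has the sign of $-\log(r-1)-y$. By Lemma \ref{lem:shape}(b), it changes sign exactly once, from positive to negative. At the root, $M=rG$, $g=(r-1)G/Q$ and $\xi'=g\phi/G+h=rh$. Substituting these, and using $y'=\xi'-g'/g$, gives \eqref{eq:ell2}.
\end{proof}

\section{Sharp Bounds Under Gaussian Copula Model}
\label{sec:main}

We first solve Problem \ref{prob:main}. We then compare the solution with the dominance method and the approximation formula of \cite{Chin2019}.

\subsection{Success Probability Lower Bound}

Write
\begin{equation}
L:=\ell(n/m)^m,\qquad J_*:=J(\tau_{n/m}),\qquad N:=\frac{m(n-m)}{n}\ge\frac12 .
\end{equation}
We need two estimates of $q$. The first puts the error in the argument of $\ell$.

\begin{lemma}[Bounds by the failure rate]
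\label{lem:rate}
We have
\begin{equation}
L\ \le\ q\ \le\ \ell\left(\frac{n+1/2}{m+1}\right)^{m}\ \le\ L^{m/(m+1)} .
\label{eq:rate}
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:rate}.
\end{proof}

The second identifies the ratio $q/L$.

\begin{lemma}[Uniform estimate of the prefactor]
\label{lem:prefactor}
We have
\begin{equation}
e^{-1/(12N)}\left(\sqrt{J_*}-\frac{0.7}{\sqrt N}\right)\ \le\ \frac qL\ \le\ \sqrt{J_*}+\frac{0.54}{\sqrt N}.
\label{eq:prefactor}
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:prefactor}.
\end{proof}

Together they yield our main result.

\begin{theorem}[Sharp success probability lower bound]
\label{thm:main}
For any integers $1\le m<n$ and any $\alpha,\rho\in(0,1)$,
\begin{equation}
p^{\mathrm G}_{\mathrm{success}}(n,m,\alpha,\rho)\ \ge\ \underline p:=1-\min\left\{\ell\left(\frac{n+1/2}{m+1}\right)^{m},\ \left(\sqrt{J_*}+\frac{0.54}{\sqrt N}\right)\ell\left(\frac nm\right)^m\right\}.
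\label{eq:main}
\end{equation}
Moreover,
\begin{equation}
1\le\frac{p}{\underline p}\le1+\frac1m,
\qquad
1\le\frac{1-\underline p}{1-p}\le e^{1/(12N)}+\frac{1.24}{\sqrt N}<3 .
\label{eq:accuracy}
\end{equation}
In particular, both ratios tend to one as $\min\{m,n-m\}\to\infty$, uniformly in $\alpha$ and $\rho$.
\end{theorem}
\begin{proof}
The upper bounds on $q$ in Lemmas \ref{lem:rate} and \ref{lem:prefactor} give \eqref{eq:main}. By \eqref{eq:rate} and concavity of $t\mapsto t^{m/(m+1)}$,
\[
\underline p\ge1-L^{m/(m+1)}\ge\frac{m}{m+1}(1-L)\ge\frac m{m+1}\,p .
\]
By the left inequalities in \eqref{eq:prefactor} and \eqref{eq:rate},
\[
1-\underline p\le\left(\sqrt{J_*}-\frac{0.7}{\sqrt N}\right)L+\frac{1.24}{\sqrt N}\,L\le\left(e^{1/(12N)}+\frac{1.24}{\sqrt N}\right)q .
\]
Finally, $N\ge\frac12\min\{m,n-m\}\ge\frac12$ and $e^{1/6}+1.24\sqrt2<2.94$.
\end{proof}

\begin{remark}
Evaluating $\underline p$ requires the roots of two monotone scalar equations $y(z)=-\log(r-1)$. These involve only univariate and bivariate Gaussian distribution functions, whatever the values of $n$ and $m$. There is no condition such as $n\ge n^*(\theta)$ to test.
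\end{remark}

\subsection{Limits of Gaussian Stochastic Dominance}

For a single selection, \eqref{eq:accuracy} leaves room for \eqref{eq:old} to be better than $\underline p$ by a bounded factor. We close this gap by finding the best bound that any dominating Gaussian variable can give. The tool is Ehrhard's inequality \cite{Ehrhard1983}: if $\gamma_n$ is standard Gaussian measure on $\R^n$, then $\Phi^{-1}\circ\gamma_n$ is concave along Minkowski convex combinations of convex sets. The idea of taking tangents to the resulting concave function has been used before for Gaussian deviation bounds, e.g.\ in \cite{Paouris2018}.

\begin{proposition}[Optimal dominating Gaussians]
\label{prop:envelope}
Let $\psi(t)=Q^{-1}\big(Q(t)^{1/n}\big)$. For every $n$,
\begin{equation}
p\ \ge\ \underline p_1:=\sup_{t\in\R}\Pi\big(\psi(t)-t\psi'(t),\ \psi'(t)\big).
\end{equation}
Also, $\underline p_1\ge\Pi(\mu,\sigma)$ whenever $Z_{1:n}\st\mathcal N(\mu,\sigma^2)$. Hence $\max\{\underline p,\underline p_1\}$ satisfies \eqref{eq:accuracy} and is never smaller than the right-hand side of \eqref{eq:old}.
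\end{proposition}
\begin{proof}
The $\Phi(t)$-quantile of $Z_{1:n}$ is $\psi(t)$. So for $\sigma\ge0$, dominance by $\mathcal N(\mu,\sigma^2)$ means that $\Delta(t):=\mu+\sigma t-\psi(t)\ge0$ for all $t$. In that case, monotonicity of $g$ gives $p\ge1-\E g(Z_{1:n})\ge\Pi(\mu,\sigma)$, as in \cite{Chin2019}. Ehrhard's inequality for the sets $[z,\infty)^n$ shows that $\psi^{-1}(z)=-\Phi^{-1}(Q(z)^n)$ is convex. It is increasing, so $\psi$ is concave. Thus every tangent of $\psi$ gives a dominating Gaussian, and $p\ge\underline p_1$.

Now take any dominating pair $(\mu,\sigma)$. The tangent at $t$ has slope $\sigma-\Delta'(t)$ and intercept $\mu-\Delta(t)+t\Delta'(t)\le\mu+t\Delta'(t)$. Also, $\Pi$ is continuous and decreasing in its first argument. If the convex function $\Delta$ has a minimiser, the tangent there proves the claim. Otherwise $\Delta$ decreases to a finite limit at one end of $\R$. At that end $|t\Delta'(t)|\le2[\Delta(t/2)-\Delta(t)]\to0$, and the claim follows in the limit.
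\end{proof}

The approximation formula of \cite[Section 4.2]{Chin2019}, written for the lower order statistics, is $\widehat p=1-\E\prod_{i\le m}g(\widehat Z_i)$. Here $\widehat{\mathbf Z}$ is Gaussian, with
\begin{equation}
\E\widehat Z_i=z_i:=\Phi^{-1}(i/n),\qquad
\operatorname{Cov}(\widehat Z_i,\widehat Z_j)=\frac{(i/n)(1-j/n)}{n\,\phi(z_i)\phi(z_j)},\quad i\le j .
\label{eq:approx}
\end{equation}
It was asked in \cite{Chin2019} whether this vector, or some other Gaussian vector, dominates $(Z_{1:n},\dots,Z_{m:n})$. In general the answer is no.

\begin{proposition}[Failure of multivariate dominance]
\label{prop:nogo}
If $m>(n+1)/2$, then no Gaussian vector stochastically dominates $(Z_{1:n},\dots,Z_{m:n})$.
\end{proposition}
\begin{proof}
Dominance passes to marginals, so suppose that $Z_{m:n}\st\mathcal N(\mu,\sigma^2)$. We have
\[
\Pr(Z_{m:n}>t)\ge Q(t)^{n-m+1},\qquad \Pr(Z_{m:n}\le-t)\le\binom nm Q(t)^m .
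\]
Let $t\to\infty$ and use $\log Q(t)\sim-t^2/2$. The first inequality forces $\sigma^2\ge1/(n-m+1)$, and the second forces $\sigma^2\le1/m$. Hence $m\le(n+1)/2$.
\end{proof}

\subsection{Rate of Convergence}

The next result measures the gain over \eqref{eq:old}, and compares $\underline p$ with $\widehat p$.

\begin{theorem}[Rate of convergence with respect to sample size]
\label{thm:asymp}
Fix $m$, $\alpha$ and $\rho$, and put $g_r:=g(\Phi^{-1}(1/r))$.
\begin{enumerate}[label=(\alph*)]
\item As $r,n\to\infty$, we have $g_r=r^{-\kappa+o(1)}$ and
\begin{equation}
\ell(r)\sim\left(\frac{1+\kappa}{e}\right)^{\kappa}g_r,\qquad
q\sim\frac{\Gamma(m+1+m\kappa)}{m!\,(1+\kappa)^m}\,g_n^m .
\label{eq:asymp}
\end{equation}
\item For all sufficiently large $n$, we have $\widehat p<\underline p\le p$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:asymp}.
\end{proof}

Thus Theorem \ref{thm:main} certifies a failure probability of $n^{-m\kappa+o(1)}$. Any bound that passes through the case $m=1$, as \eqref{eq:old} does, can certify at best $n^{-\kappa+o(1)}$.

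\begin{remark}
The shift from $m$ to $m+1$ in \eqref{eq:rate} cannot be halved. Suppose that $q\le\ell\big((n+\frac12)/(m+c)\big)^m$ for every $\rho$ and all large $n$. Apply \eqref{eq:asymp}, take logarithms, divide by $m\kappa$ and let $\kappa\to0$. This gives $\log(m+c)\ge\Gamma'(m+1)/\Gamma(m+1)>\log(m+\frac12)$, so $c>\frac12$.
\end{remark}

\subsection{Numerical Results for Lower Bound}
\label{sec:example}

The case $\alpha=1/2$, $\rho=1/\sqrt2$ can be checked without simulation. Here $g=\Phi$ and $G=\Phi^2/2$, so that
\begin{equation}
q=\frac{1\cdot3\cdots(2m-1)}{(n+1)\cdots(n+m)},\qquad
\ell(r)=\frac{2r^r}{(r+1)^{r+1}},\qquad J_*=\frac{2n}{n+m}.
\label{eq:example}
\end{equation}
Table \ref{tab:example} evaluates these expressions. Its last column is $\min\{1/(n+1),2^{-m}\}$. Neither \eqref{eq:old} nor the distribution-free bound can certify a smaller failure probability than this.

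\begin{table}[htb]
\centering
\caption{Failure probabilities for $n=100$, $\alpha=1/2$ and $\rho=1/\sqrt2$.}
\label{tab:example}
\begin{tabular}{rcccc}
\toprule
$m$ & Exact $q$ & Estimate $\sqrt{J_*}\,L$ & Certified $1-\underline p$ & Floor for earlier bounds\\
\midrule
1 & $9.90\times10^{-3}$ & $1.03\times10^{-2}$ & $1.43\times10^{-2}$ & $9.90\times10^{-3}$\\
5 & $8.16\times10^{-8}$ & $8.22\times10^{-8}$ & $9.70\times10^{-8}$ & $9.90\times10^{-3}$\\
20 & $4.46\times10^{-18}$ & $4.47\times10^{-18}$ & $4.94\times10^{-18}$ & $9.54\times10^{-7}$\\
\bottomrule
\end{tabular}
\end{table}

\section{High Probability Guarantees of Success}
\label{sec:cases}

Sufficient sample sizes were computed in \cite{Chin2019,Chin2021a} by inverting \eqref{eq:old}. With two-sided bounds, we can also say how many samples are necessary.

\begin{problem}[Smallest sufficient sample size]
Given $m$, $\alpha$, $\rho$ and $\delta\in(0,1)$, find the least $n\ge m$ such that $p^{\mathrm G}_{\mathrm{success}}(n,m,\alpha,\rho)\ge1-\delta$. Denote it by $n_\delta$.
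\end{problem}

If $\delta\ge(1-\alpha)^m$, then $n_\delta=m$. The following theorem covers every other case.

\begin{theorem}[Nearly minimal sample size]
\label{thm:size}
Let $0<\delta<(1-\alpha)^m$, and define
\begin{equation}
r_\delta:=\sup_{z\in\R}\ \frac{\log g(z)+\frac1m\log\frac1\delta}{-\log\big(Q(z)+G(z)/g(z)\big)} .
\label{eq:rdelta}
\end{equation}
Then $1<r_\delta<\infty$. Every $n\ge(m+1)r_\delta-\frac12$ has success probability at least $1-\delta$, and
\begin{equation}
m\,r_\delta\ \le\ n_\delta\ \le\ \left\lceil(m+1)\,r_\delta-\tfrac12\right\rceil .
\end{equation}
\end{theorem}
\begin{proof}
The ratio in \eqref{eq:rdelta} is continuous and has a positive denominator. It is negative for all sufficiently negative $z$, and tends to $\log\delta/(m\log(1-\alpha))>1$ as $z\to\infty$. Hence $1<r_\delta<\infty$. Taking logarithms in \eqref{eq:ell} shows that $\ell(r)^m\le\delta$ if and only if $r\ge r_\delta$.

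If $n\ge(m+1)r_\delta-\frac12$, then $n>m$, and the upper bound in \eqref{eq:rate} gives $q\le\delta$. Conversely, suppose that $q\le\delta$. Then $n>m$, since $q=(1-\alpha)^m$ at $n=m$. The lower bound in \eqref{eq:rate} now gives $n/m\ge r_\delta$.
\end{proof}

By Theorem \ref{thm:asymp}(a), these sample sizes grow as $\delta^{-1/(m\kappa)+o(1)}$ when $\delta\to0$. Those obtained from \eqref{eq:old} grow at least as $\delta^{-1/\kappa+o(1)}$. For instance, take the setting of Section \ref{sec:example} with $m=5$ and $\delta=10^{-6}$. Then $11<r_\delta<11.25$, so Theorem \ref{thm:size} gives $56\le n_\delta\le67$. The exact value from \eqref{eq:example} is $60$, whereas \eqref{eq:old} cannot certify any $n$ below $999\,999$.

\section{Conclusion}

We have obtained a lower bound on the success probability which accounts for the selection size and holds at every sample size. It is accurate within absolute constants for both the success and the failure probability. Inverting the bounds determines the required sample size within a factor of $1+1/m$, up to rounding.

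Two questions about the approximation formula of \cite{Chin2019} are only partly settled here. We have ruled out its dominance condition when $m>(n+1)/2$, but not for smaller $m$. We have also shown that $\widehat p\le p$ for all large $n$, but not for every $n$. Neither question affects the guarantees above.

\appendix

\section{Proofs of Section \ref{sec:threshold} Results}

Put $f=\log g$, $k=-f''$ and $w=(x_\alpha^*-\rho z)/\sqrt{1-\rho^2}$. Then $f'=\sqrt\kappa\,h(w)>0$ and $k=\kappa h'(w)$. By \eqref{eq:sampford}, $k$ is decreasing in $z$, and
\begin{equation}
0<k<\kappa,\qquad \kappa-k\le\kappa\,\varepsilon(w)^2=(k/f')^2 .
\label{eq:k}
\end{equation}
Define also
\[
R:=\frac{G'}{G},\qquad a:=(\log G')'=f'-z,\qquad B:=R-a,\qquad A:=RB=-R' .
\]

\begin{lemma}[Comparison with Gaussian hazard rates]
\label{lem:compare}
At every $z$, we have $B>0$ and
\[
R\ge h(-z),\qquad h'(-z)\le A\le1+\kappa,\qquad A+B^2\ge1+k .
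\]
\end{lemma}
\begin{proof}
Fix $z$. On $(-\infty,z]$, the function $-(\log G')''=1+k$ lies between $1+k(z)$ and $1+\kappa$. So if $c>0$ and $c^2\le1+k(z)$, Taylor's theorem gives
\[
\frac1R=\int_0^\infty\frac{G'(z-t)}{G'(z)}\,dt\le\int_0^\infty e^{-at-c^2t^2/2}\,dt=\frac1{c\,h(a/c)} .
\]
It follows that
\begin{equation}
R\ge c\,h(a/c),\qquad B\ge c\,\varepsilon(a/c),\qquad A\ge c^2h'(a/c).
\label{eq:compare}
\end{equation}
In particular $B>0$. Taking $c=1$, and using $a\ge-z$ and monotonicity of $h$ and $h'$, gives $R\ge h(-z)$ and $A\ge h'(-z)$. Taking $c^2=1+k(z)$, and using $h'+\varepsilon^2>1$, gives $A+B^2\ge1+k$. For $c^2=1+\kappa$, the same argument reverses the inequalities \eqref{eq:compare}. Since $h'<1$, this gives $A\le1+\kappa$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:shape}}
\label{app:shape}

For (a), Lemma \ref{lem:compare} gives $(\log H)'=R-h(-z)\ge0$ and $(\log H)''=-A+h'(-z)\le0$.

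For (b), write
\[
P:=\xi'=R+h,\qquad D:=y'=P-f'=B+\varepsilon .
\]
Then $P>D>0$. Also $G/Q\le G/(gQ)\le\Phi/Q$, so $\xi$ and $y$ both tend to $\pm\infty$ as $z\to\pm\infty$.

For (c), we have $(\log J)'=P'/P-D'/D$, where $P'=h'-A$ and $D'=h'-A+k$. By Lemma \ref{lem:compare} and \eqref{eq:sampford},
\[
\frac{P'}P\ge-\frac{RB}{P}\ge-B\ge-D,\qquad D'\le h'+B^2-1\le D^2 .
\]
Hence $(\log J)'\ge-2D$. For the other inequality, we must show that
\begin{equation}
D\,(\log J)'=\frac{f'}{P}\,(A-h')-k
\label{eq:Jprime}
\end{equation}
is at most $D^2$. If $f'A/P\le k$, then \eqref{eq:Jprime} is negative. Otherwise $k/f'<A/P\le B$, and \eqref{eq:k} gives $\kappa-k\le B^2$. Moreover $A-h'\le\kappa+1-h'\le\kappa+\varepsilon^2$, and $0<f'/P<1$. So \eqref{eq:Jprime} is at most $\kappa+\varepsilon^2-k\le B^2+\varepsilon^2\le D^2$. \qed

\section{Proofs of Section \ref{sec:main} Results}

\subsection{Proof of Lemma \ref{lem:rate}}
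\label{app:rate}

The first inequality uses the threshold representation of a sum of extreme values \cite{Rockafellar2000,Ogryczak2003}, in multiplicative form. For any $z$, monotonicity of $g$ gives
\[
\prod_{i=1}^m g(Z_{i:n})\ \ge\ g(z)^{m-n}\prod_{i=1}^n g(\min\{Z_i,z\}).
\]
The $n$ factors in the last product are independent, each with mean $G(z)+g(z)Q(z)$. Hence $q\ge g^m(Q+G/g)^n$ at every $z$, which is $q\ge L$.

For the second inequality, put $r=(n+\frac12)/(m+1)$, so that $1<r<n/m$. Let $\tau=\tau_r$ and $u=\Phi(\tau)$. As a function of $-\log Q(z)$, the function $\log H$ has derivative $(\log H)'/h$. By Lemma \ref{lem:shape}(a) and \eqref{eq:sampford}, this derivative is non-negative and non-increasing. Its value at $\tau$ is
\[
\lambda:=\frac{g(\tau)Q(\tau)}{G(\tau)}-\frac{Q(\tau)}{\Phi(\tau)}=r-\frac1u\ \in[0,r-1).
\]
The tangent inequality therefore gives $H(z)\le H(\tau)(1-u)^\lambda Q(z)^{-\lambda}$ for all $z$. The variable $Q(Z_{m+1:n})$ has the $\mathrm{Beta}(n-m,m+1)$ law, and $m\lambda<n-m$. So \eqref{eq:exact} yields
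\begin{equation}
q\le\big[H(\tau)(1-u)^\lambda\big]^m\prod_{j=n-m}^n\frac{j}{j-m\lambda}.
\label{eq:tangent}
\end{equation}
Let $\omega(t)=-\log(1-t)$, which is convex and increasing with $\omega(0)=0$. Note that $(m+1)\lambda<(m+1)(r-1)=n-m-\frac12$. Using convexity first of $v\mapsto\omega(m\lambda/v)$ and then of $\omega$,
\begin{align*}
\sum_{j=n-m}^n\omega\Big(\frac{m\lambda}{j}\Big)
&\le\int_{n-m-1/2}^{n+1/2}\omega\Big(\frac{m\lambda}v\Big)\,dv\\
&\le\frac m{m+1}\int_{n-m-1/2}^{n+1/2}\omega\Big(\frac{(m+1)\lambda}v\Big)\,dv
=m\int_{r-1}^r\log\frac{v}{v-\lambda}\,dv .
\end{align*}
Since $r-\lambda=1/u$, direct integration gives
\[
\exp\int_{r-1}^r\log\frac v{v-\lambda}\,dv=\frac{r^r}{(r-1)^{r-1}}\;u\,(1-u)^{r-\lambda-1}.
\]
Substitute this into \eqref{eq:tangent}, and use $uH(\tau)=G(\tau)$ and \eqref{eq:ell2}. The result is $q\le\ell(r)^m$.

For the last inequality, put $\beta=m/(m+1)$. Both $g$ and $Q+G/g$ lie in $(0,1)$, and $r\ge\beta n/m$. Thus $g\,(Q+G/g)^r\le[g\,(Q+G/g)^{n/m}]^\beta$ at every $z$, and $\ell(r)\le\ell(n/m)^\beta$. \qed

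\subsection{Proof of Lemma \ref{lem:prefactor}}
\label{app:prefactor}

We apply Laplace's method in the variable $\xi$, with the error controlled by Lemma \ref{lem:shape}(c). Write $d=n-m$ and $\tau=\tau_{n/m}$, and note that $1/N=1/m+1/d$.

\emph{Change of variable.} The function $G^mQ^d$ vanishes at both ends of $\R$, so $\int G^mQ^d(mR-d\,h)\,dz=0$. Hence $\int G^mQ^dh\,dz=\frac mn\int G^mQ^d\xi'\,dz$. Define $\Theta$, as a function of $\xi$, by
\[
G^mQ^d=G(\tau)^mQ(\tau)^d\,e^{-\Theta}.
\]
Then \eqref{eq:exact} and \eqref{eq:ell2} give
\begin{equation}
\frac qL=N\binom nm\frac{m^md^d}{n^n}\,I=S\sqrt{\frac N{2\pi}}\;I,\qquad I:=\int_\R e^{-\Theta}\,d\xi,
\label{eq:qI}
\end{equation}
for some $S\in[e^{-1/(12N)},1]$. The range of $S$ follows from Robbins' bounds \cite{Robbins1955}, which state that $\log\big(j!/(\sqrt{2\pi j}\,(j/e)^j)\big)$ lies between $1/(12j+1)$ and $1/(12j)$.

\emph{Curvature.} Let dots denote derivatives with respect to $\xi$. Since $h/R=e^y$ and $\dot y=1/J$,
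\[
\dot\Theta=\frac{d\,h-mR}{R+h}=\frac{ne^y}{1+e^y}-m,\qquad
\ddot\Theta=\frac{ne^y}{(1+e^y)^2J}.
\]
Thus $\Theta$ is strictly convex, and $\dot\Theta$ ranges over $(-m,d)$. At $z=\tau$ we have $e^y=m/d$, so there $\Theta=\dot\Theta=0$ and $\ddot\Theta=b^2$, where $b:=\sqrt{N/J_*}$.

Put $U=1+\dot\Theta/m$ and $V=1-\dot\Theta/d$. Then $\ddot\Theta/b^2=UVJ_*/J$ and $e^{y-y(\tau)}=U/V$. Integrating Lemma \ref{lem:shape}(c) from $\tau$ shows that $J/J_*$ lies between $(U/V)^{-2}$ and $U/V$. Consequently $\ddot\Theta/b^2$ lies between $V^2$ and $U^3/V$. Let $K_+(s)$ and $K_-(s)$ be the values of $\ddot\Theta/b^2$ at the points where $\dot\Theta=s$ and $\dot\Theta=-s$. We have shown that
\begin{align}
(1-s/d)^2&\le K_+(s)\le\frac{(1+s/m)^3}{1-s/d},&&0\le s<d,\label{eq:Kplus}\\
\frac{(1-s/m)^3}{1+s/d}&\le K_-(s)\le(1+s/d)^2,&&0\le s<m.\label{eq:Kminus}
\end{align}
For $t>0$, let $s_\pm(t)$ be the value of $|\dot\Theta|$ at the point where $\Theta=t$, to the right and to the left of the minimum respectively. Changing variables on each side gives
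\begin{equation}
I=\int_0^\infty e^{-t}\left(\frac1{s_+(t)}+\frac1{s_-(t)}\right)dt,\qquad
b^2t=\int_0^{s_\pm(t)}\frac{v\,dv}{K_\pm(v)} .
\label{eq:levels}
\end{equation}
We shall use the identity
\begin{equation}
\int_0^s\frac{v\,dv}{(1+cv)^3}=\frac{s^2}{2(1+cs)^2},\qquad 1+cs>0 .
\label{eq:cubic}
\end{equation}

\emph{Upper estimate.} Put $c_+=1/d$ and $c_-=1/m+1/(3d)$. By \eqref{eq:Kplus}, \eqref{eq:Kminus} and $(1+v/d)^{-1/3}\ge1-v/(3d)$, we have $K_\pm(v)\ge(1-c_\pm v)^3$ whenever $c_\pm v<1$. If $c_\pm s_\pm<1$, then \eqref{eq:levels} and \eqref{eq:cubic} give $b\sqrt{2t}\le s_\pm/(1-c_\pm s_\pm)$. That is,
\begin{equation}
\frac1{s_\pm}\le\frac1{b\sqrt{2t}}+c_\pm .
\label{eq:up}
\end{equation}
If $c_\pm s_\pm\ge1$, then \eqref{eq:up} holds trivially.

\emph{Lower estimate.} On the left, $K_-(v)\le(1+v/d)^3$, and the same argument gives
\begin{equation}
\frac1{b\sqrt{2t}}\le\frac1{s_-}+\frac1d .
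\label{eq:lowleft}
\end{equation}
On the right, write $s=s_+<d$. Both $1-v/d$ and $(1+v/m)^{-3}$ decrease in $v$. So Chebyshev's integral inequality for the measure $v\,dv$ gives
\[
b^2t\ge\int_0^s\frac{(1-v/d)\,v\,dv}{(1+v/m)^3}\ge\Big(1-\frac{2s}{3d}\Big)\frac{s^2}{2(1+s/m)^2}.
\]
For $x\in[0,1]$ we have $1-2x/3\ge(1+3x/4)^{-2}$, because this holds at both endpoints and the right-hand side is convex. Therefore
\begin{equation}
\frac1{b\sqrt{2t}}\le\frac1s\Big(1+\frac sm\Big)\Big(1+\frac{3s}{4d}\Big)\le\frac1{s_+}+\frac7{4m}+\frac3{4d}.
\label{eq:lowright}
\end{equation}

\emph{Conclusion.} Insert \eqref{eq:up}--\eqref{eq:lowright} into \eqref{eq:levels}, and use $\int_0^\infty e^{-t}(2t)^{-1/2}dt=\sqrt{\pi/2}$. We obtain
\[
-\frac7{4N}\le I-\sqrt{\frac{2\pi J_*}{N}}\le\frac4{3N}.
\]
Since $7/(4\sqrt{2\pi})<0.7$ and $4/(3\sqrt{2\pi})<0.54$, the lemma follows from \eqref{eq:qI}. \qed

\subsection{Proof of Theorem \ref{thm:asymp}}
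\label{app:asymp}

Let $\chi(u)=g(\Phi^{-1}(u))$. At $u=\Phi(z)$ we have $u\chi'(u)/\chi(u)=f'(z)/h(-z)$. This tends to $\kappa$ as $z\to-\infty$, because $h(t)\sim t$ as $t\to\infty$. Hence $g_r=r^{-\kappa+o(1)}$, and $\chi(vu)/\chi(u)\to v^\kappa$ as $u\to0$, locally uniformly in $v>0$. Also $(g\Phi)'/G'=1+f'/h(-z)$, so l'H\^opital's rule gives $H/g\to1/(1+\kappa)$ as $z\to-\infty$.

As $r\to\infty$, we have $\tau_r\to-\infty$ and $(r-1)G(\tau_r)/g(\tau_r)=Q(\tau_r)\to1$. Thus $r\Phi(\tau_r)\to1+\kappa$, and
\[
\ell(r)=g(\tau_r)\left(\frac{rQ(\tau_r)}{r-1}\right)^r\sim(1+\kappa)^\kappa e^{-\kappa}g_r .
\]
Next, $T_n=n\Phi(Z_{m+1:n})$ converges in law to a $\mathrm{Gamma}(m+1,1)$ variable $T$, and each of its moments is bounded in $n$. So $H(Z_{m+1:n})/g_n$ converges in law to $T^\kappa/(1+\kappa)$. Since $u\chi'/\chi$ is bounded on $(0,\frac12]$ and $\chi\le1$, there is a constant $C$ such that
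\[
H(Z_{m+1:n})/g_n\le\chi(T_n/n)/\chi(1/n)\le C(1+T_n)^C .
\]
By uniform integrability, $q/g_n^m\to(1+\kappa)^{-m}\E T^{m\kappa}$. This proves (a).

For (b), put $W_{i,n}=h(-z_i)(\widehat Z_i-z_i)$. By \eqref{eq:approx}, these variables are centred Gaussian with covariances $1/\max\{i,j\}-1/n$. They converge jointly in law to a Gaussian vector $(W_i)$ with $\operatorname{Var}(\sum_iW_i)=\sum_{j=1}^m(2-1/j)$. As $z\to-\infty$, we have $\Phi(z+v/h(-z))/\Phi(z)\to e^v$ locally uniformly in $v$. Hence the variables $g(\widehat Z_i)/g_n$ converge jointly in law to $(ie^{W_i})^\kappa$. Fatou's lemma gives
\[
\liminf_{n\to\infty}\frac{1-\widehat p}{g_n^m}\ge(m!)^\kappa\exp\Big(\kappa^2\sum_{j=1}^m\big(1-\tfrac1{2j}\big)\Big).
\]
On the other hand, (a) and the first term of the minimum in \eqref{eq:main} give
\[
\limsup_{n\to\infty}\frac{1-\underline p}{g_n^m}\le\left(\frac{(m+1)(1+\kappa)}{e}\right)^{m\kappa}.
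\]
Since $\prod_{j\le m}(1+1/j)^j=(m+1)^m/m!$, the logarithm of the ratio of these two constants is
\[
\kappa\sum_{j=1}^m\left[\kappa\Big(1-\frac1{2j}\Big)-\log(1+\kappa)+1-j\log\Big(1+\frac1j\Big)\right].
\]
Minimising over $\kappa$ shows that the $j$th bracket is at least
\[
\frac1{2j}+\log\Big(1-\frac1{2j}\Big)+1-j\log\Big(1+\frac1j\Big).
\]
For $j=1$, this equals $\frac32-2\log2>0$. For $j\ge2$, it is at least $-\frac1{4j^2}+\frac1{2j}-\frac1{3j^2}>0$. Hence $1-\widehat p>1-\underline p$ for all large $n$. \qed

\end{document}
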